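\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact almost sure rates for estimating Monte Carlo variance\\ from any number of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replicated batch means (RBM) estimator pools parallel Markov chains to estimate the covariance matrix of a Monte Carlo average. Gupta and Vats proved that it is strongly consistent for a fixed number of chains, provided the single-chain estimator is. Under their mixing assumption, we prove a strong invariance principle for the estimator itself, uniform in the number of chains, their length and the batch size. It follows that RBM is strongly consistent whenever the batch size diverges and the total number of batches outgrows $\log\log n$, even with one batch per chain. We then find the exact almost sure rate, and the set of limit points, of the multivariate lugsail RBM estimator along general schedules for the number of chains and the batch size. The rate depends on how many distinct batchings the schedule visits, and undergoes a phase transition as this number grows. The exponent in our lower bound on the batch size is optimal.
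\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is routinely run as a collection of parallel chains, and on current hardware the number of chains can rival their length. Let $F$ be a target distribution on a standard Borel space $\mathcal X$, and let $h:\mathcal X\to\mathbb R^p$. Suppose $\mu=\int h\,dF$ is estimated by the average $\hat\mu$ of $h$ over $m$ independent chains of length $n$. Under a central limit theorem,
\[
\sqrt{mn}\,(\hat\mu-\mu)\overset{d}{\to}N_p(0,\Sigma).
\]
Standard errors, effective sample sizes and stopping rules all require an estimate of $\Sigma$. A stopping rule inspects this estimate repeatedly, so its behavior along the whole sample path matters \citep{GW}.

Building on \citet{AA}, \citet{GV} pool the batches of all chains into the multivariate \emph{replicated batch means} (RBM) estimator. Their main theorem concerns fixed $m$ and a polynomial mixing condition. It states that lugsail RBM with batch size $b_n$ is strongly consistent if $b_n\log\log n/n\to0$ and the single-chain batch means estimator is strongly consistent. It gives no rate.

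The single-chain hypothesis is usually checked by the method of \citet{Dam}; see \citet{JHCN} and \citet{VFJ}. One approximates the partial sums by a Brownian motion with error $\psi(n)$, and asks that $b_n$ dominate $\psi(n)^2$. Under the assumption of \citet{GV}, whose strength we measure by an exponent $q\in(2,4]$, \citet{BV} cover $b_n=\lfloor n^\gamma\rfloor$ for $\gamma>2/q$. \citet{PYZ} improve $\psi$ under drift and minorization conditions. By other methods, \citet{CBK} prove asymptotic normality of batch means for reversible geometrically ergodic chains with eight moments. For related estimators, \citet{Wu} gives almost sure upper bounds, \citet{MNS} give moment bounds, and \citet{GL} prove strong consistency. None of these papers lets the number of chains grow or identifies an exact almost sure rate.

We improve the theorem of \citet{GV} in two ways, without strengthening its mixing assumption. First, we drop the single-chain hypothesis and allow any number of chains. With $a$ batches per chain, the condition $a/\log\log n\to\infty$ becomes $ma/\log\log n\to\infty$. Second, we replace convergence by its exact rate and constant. For fixed $m$ and $b_n=\lfloor n^\gamma\rfloor$ this needs only $\gamma>4/q-1$, which is weaker than the condition $\gamma>2/q$ quoted above for consistency. Both results come from a Gaussian approximation of the estimator in which the coupling errors of different batches form a martingale, and so largely cancel.

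Section~\ref{sec:bm} defines the estimators and states the results. Section~\ref{sec:ex} evaluates the rate for particular schedules. All proofs are in the appendix.

\section{Batch-means estimators}\label{sec:bm}

\subsection{Replicated batch means}

Let $Y_{k,t}=h(X_{k,t})$ be the output of chain $k$ at time $t$. A \emph{design} is a triple $(m,n,b)$ of positive integers with $ma\ge2$, where $a=\lfloor n/b\rfloor$. Its total sample size is $M=mn$. If $\bar Y_{k,l}$ is the mean of the $l$th batch of $b$ consecutive outputs of chain $k$, the RBM estimator is
\[
\hat\Sigma_{R,b}=\frac{b}{ma-1}\sum_{k=1}^m\sum_{l=1}^a(\bar Y_{k,l}-\hat\mu)(\bar Y_{k,l}-\hat\mu)^T .
\]
For $b=n$ this is the between-chain, or \emph{naive}, estimator of \citet{BG}. Fix $r\ge1$ and $0\le c<1$, and put $b'=\lfloor b/r\rfloor$ and $a'=\lfloor n/b'\rfloor$. The lugsail version \citep{VF} is
\[
\hat\Sigma_{R,L}=\frac{\hat\Sigma_{R,b}-c\,\hat\Sigma_{R,b'}}{1-c}.
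\]

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a stationary process $\{X_t\}$, which we may index by $\mathbb Z$, let $\alpha(n)$ be the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over $E\in\sigma(X_t:t\le0)$ and $E'\in\sigma(X_t:t\ge n)$. Put $\Sigma_b=b\,\Var(\bar Y_{1,1})$, computed under stationarity.

\begin{ass}\label{a1}
The processes $\{X_{k,t}\}_t$, $k\ge1$, are independent copies of a stationary process with marginal $F$. For some $2<q\le4$ and finite $q_*>q$,
\[
\E|Y_{1,1}|^{q_*}<\infty\qquad\text{and}\qquad \alpha(n)=O\big(n^{-qq_*/(q_*-q)}\big).
\]
The matrix $\Sigma=\lim_b\Sigma_b$ is positive definite.
\end{ass}

The limit exists, and $|\Sigma_b-\Sigma|=O(1/b)$, by Lemma~\ref{l:dep}. Assumption~1 of \citet{GV}, with parameters $\delta$ and $\epsilon$, gives ours with $q=\min\{2+\delta,4\}$ and $q_*=2+\delta+\epsilon$. The Markov property is needed only for the nonstationary starts in Theorem~\ref{t:start}.

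\subsection{Main results}

Given independent Brownian motions $W_1,W_2,\dots$ with covariance matrix $\Sigma$, let $\tilde\Sigma_{R,b}$ be the RBM estimator computed from the increments $W_k(t)-W_k(t-1)$. The next theorem is proved in Appendix~\ref{s:sip}.

\begin{theorem}\label{t:sip}
Let Assumption~\ref{a1} hold and let $\varepsilon>0$. There are $\kappa>0$ and, on an enlarged probability space, such Brownian motions and a finite random variable $D$ for which, almost surely, every design satisfies
\[
\big|(\hat\Sigma_{R,b}-\Sigma_b)-(\tilde\Sigma_{R,b}-\Sigma)\big|
\le D\left\{\frac{(\log M)^{10}}{n^{\kappa}\sqrt{ma}}+M^{2/q-1+\varepsilon}\right\}.
\]
\end{theorem}

\begin{theorem}\label{t:cons}
Under Assumption~\ref{a1} there is an event of probability one on which $\hat\Sigma_{R,L}\to\Sigma$ along every sequence of designs with $b\to\infty$ and $ma/\log\log n\to\infty$.
\end{theorem}

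The proof is in Appendix~\ref{s:cons}. The event does not depend on the sequence, so both $m$ and $b$ may be chosen from the data. Fixed $m$ gives Theorem~3 of \citet{GV} without its single-chain hypothesis.

For the exact rate we follow a deterministic \emph{schedule} of designs $(m_n,n,b_n)$.

\begin{ass}\label{a2}
\begin{enumerate}[(a)]
\item The ratios $m_t/m_n$ and $b_t/b_n$ are bounded away from $0$ and $\infty$ for $n\le t\le2n$.
\item $m_na_n/\log\log n\to\infty$.
\item For some $\nu>4/q-1$ and all large $n$, $b_n\ge(m_nn)^\nu$.
\item Either $a_n\to\infty$, or $a_n$ is bounded and $c=0$.
\end{enumerate}
\end{ass}

Let $N$ be the power of two with $N/2<n\le N$. The number of essentially different batchings used near time $n$ is
\[
K_n=\#\{\lfloor N/b_t\rfloor: N/2<t\le N\}.
\]
Let $\varpi(x)=1-6u(1-u)$, where $u$ is the fractional part of $x$, and put $\chi_n=a_n^{-1}\sum_{l=1}^{a_n}\varpi(lb_n/b_n')$. Define
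\[
v_1=\frac{2}{3(1-c)^2}\Big(1+\frac{c^2-3c}{r}+\frac{c}{r^2}\Big),\qquad
v_{2,n}=\frac{1}{3(1-c)^2}\Big(1+\frac{c^2}{r}-\frac{2c\chi_n}{r^2}\Big),
\]
which are bounded and satisfy $v_1\ge2/3$ and $v_{2,n}\ge1/3$. With $\lambda_1=\log\log n$ and $\lambda_2=\log K_n$, set
\begin{align}
\phi_n&=\max\big\{\sqrt{v_1}\,x+\sqrt{v_{2,n}}\,y:\ x^2\le2\lambda_1,\ x^2+y^2\le2(\lambda_1+\lambda_2)\big\}\label{phi}\\
&=\begin{cases}\sqrt{2(v_1+v_{2,n})(\lambda_1+\lambda_2)}&\text{if }v_1\lambda_2\le v_{2,n}\lambda_1,\\[2pt]
\sqrt{2v_1\lambda_1}+\sqrt{2v_{2,n}\lambda_2}&\text{otherwise.}\end{cases}\notag
\end{align}
Finally, let $\Sigma_{L,n}=(\Sigma_{b_n}-c\Sigma_{b_n'})/(1-c)$, and define the standardized error
\[
\Xi_n=\sqrt{m_na_n/2}\;\Sigma^{-1/2}\big(\hat\Sigma_{R,L}-\Sigma_{L,n}\big)\Sigma^{-1/2}.
\]
Our main result is proved in Appendix~\ref{s:rate}.

\begin{theorem}\label{t:rate}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Almost surely, the sequence $\Xi_n/\phi_n$ is bounded, and its limit points are exactly the symmetric matrices of Frobenius norm at most one. In particular, for each entry and either sign,
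\[
\limsup_{n\to\infty}\ \pm\frac{\sqrt{m_na_n}}{\phi_n}\big(\hat\Sigma^{ij}_{R,L}-\Sigma^{ij}_{L,n}\big)=\sqrt{\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2}\qquad\text{a.s.}
\]
If $m_nn=O(b_n^3)$, then $\Sigma_{L,n}$ may be replaced by $\Sigma$.
\end{theorem}

\begin{remark}
The error has two nearly uncorrelated parts. One is a Bartlett-type estimator, with variance $v_1$, which hardly depends on where the batches are cut. For $c=0$, $v_1$ is the factor $2/3$ of \citet{MS}. The other part has variance $v_{2,n}$ and is refreshed about $K_n$ times while $n$ doubles. The optimization \eqref{phi} is that of the two-level random energy model of \citet{Der}. Rates between the iterated and the single logarithm are also known for delayed sums \citep{Lai,GJS}.
\end{remark}

The last two results are proved in Appendix~\ref{s:last}. The first shows that neither the exponent $4/q-1$ nor the order $\log\log n$ can be lowered.

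\begin{theorem}\label{t:sharp}
\begin{enumerate}[(a)]
\item Let $c=0$, $2<q<4$ and $0\le\nu<4/q-1$. There is an i.i.d.\ process satisfying Assumption~\ref{a1} for which $|\Xi_n|/\phi_n\to\infty$ in probability along every schedule with $b_n\le(m_nn)^\nu$.
\item Let Assumption~\ref{a1} hold and let $2\le m_n=O(\log\log n)$. Almost surely, the naive estimator does not converge to $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:start}
Consider independent runs of a Harris ergodic Markov chain whose stationary version satisfies Assumption~\ref{a1}.
\begin{enumerate}[(a)]
\item For bounded $m$, Theorems~\ref{t:sip}--\ref{t:rate} hold for all initial distributions.
\item Suppose the laws of the $X_{k,0}$ have uniformly bounded densities with respect to $F$, and let $m$ be unrestricted. Then Theorem~\ref{t:sip} holds with an extra term $D/n$, Theorem~\ref{t:cons} holds, and Theorem~\ref{t:rate} holds if $m_n=O(nb_n)$.
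\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Batch size schedules}

Take $c=0$, so that $v_1=2/3$ and $v_{2,n}=1/3$, and let $m_n$ be any sequence allowed by Assumption~\ref{a2}. Counting the values of $\lfloor N/b_t\rfloor$ gives the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
$b_n$ & order of $K_n$ & $\phi_n$ is asymptotic to\\ \hline
$2^{\lfloor\gamma\log_2n\rfloor}$, $0<\gamma<1$ & $1$ & $\sqrt{2\log\log n}$\\
$\lfloor n/(\log n)^\gamma\rfloor$, $0<\gamma\le1/2$ & $(\log n)^\gamma$ & $\sqrt{2(1+\gamma)\log\log n}$\\
$\lfloor n/(\log n)^\gamma\rfloor$, $\gamma>1/2$ & $(\log n)^\gamma$ & $(\sqrt{4/3}+\sqrt{2\gamma/3})\sqrt{\log\log n}$\\
$\lfloor n^\gamma\rfloor$, $0<\gamma<1$ & $n^{\min(\gamma,1-\gamma)}$ & $\sqrt{(2/3)\min(\gamma,1-\gamma)\log n}$\\ \hline
\end{tabular}
\end{center}
The middle rows show the phase transition. The first and last rows show that rounding the batch size to a power of two reduces the order of the largest errors. For $m_n\asymp n^\beta$, those two rows require $\gamma>(1+\beta)(4/q-1)$. For fixed $m$, the batch sizes $\lfloor n^{1/2}\rfloor$ and $\lfloor n^{1/3}\rfloor$ are thus covered when $q>8/3$ and $q>3$, respectively.

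For the lugsail choice $r=3$, $c=1/2$ with $b_n$ divisible by three, we have $\chi_n=1$, $v_1=46/27$ and $v_{2,n}=35/27$. Their sum is $3$, which agrees with the variance factor in Theorem~5 of \citet{GV}.

\subsection{The naive estimator}

\citet{GV} show that the naive estimator is inconsistent for fixed $m$. By Theorems~\ref{t:cons} and~\ref{t:sharp}, it is strongly consistent when $m_n/\log\log n\to\infty$, and it is not when $m_n=O(\log\log n)$. Under Assumption~\ref{a2}, it obeys Theorem~\ref{t:rate} with $a_n=1$ and $\phi_n\sim\sqrt{2\log\log n}$.

\section{Discussion}

Under the mixing condition of \citet{GV}, the almost sure fluctuations of RBM are governed by two counts: the total number of batches, and the number of distinct batchings in use. Adding chains improves the first, and changing the batch size rarely controls the second.

Some questions remain. Theorem~\ref{t:rate} does not treat the endpoint $\nu=4/q-1$, or lugsail estimators with a bounded number of batches per chain. For data-dependent schedules we have the Gaussian approximation and consistency, but no exact constant. Theorem~\ref{t:sharp} concerns moments, and we do not claim that the mixing rate is the weakest possible.

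\appendix
\section{Preliminaries and proofs}

Assume $\mu=0$. The letter $C$ denotes a constant and $D$ a finite random variable; both may change between occurrences. We write $\|\cdot\|_u$ for the $L^u$ norm, $x^{\otimes2}=xx^T$ and $x\odot y=xy^T+yx^T$. The square function of a martingale with differences $x_t$ is $(\sum_t|x_t|^2)^{1/2}$. We use four published inequalities, the first three coordinatewise.

\begin{enumerate}[(R1)]
\item \citep[Lemma 2.1]{McL} If $V$ is real and $\sigma(X_t:t\ge n)$-measurable, and $1\le u\le u'$, then $\|\E(V\mid X_t,t\le0)-\E V\|_u\le6\alpha(n)^{1/u-1/u'}\|V\|_{u'}$.
\item \citep[Theorem 6.2 and (6.19)]{Rio} Let $S_t$ be the partial sums of a centered stationary real sequence $\{Y_t\}$ in $L^{q_*}$, $q_*>2$, with $\alpha(n)=O(n^{-\xi})$, $\xi>1$. Put $s_L^2=\sum_{s,t\le L}|\Cov(Y_s,Y_t)|$. For $g\ge1$ and $x>0$,
\[
\Pr\Big(\max_{t\le L}|S_t|\ge4x\Big)\le4\Big(1+\frac{x^2}{gs_L^2}\Big)^{-g/2}+\frac{CL}{g}\Big(\frac gx\Big)^{(\xi+1)q_*/(\xi+q_*)}.
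\]
\item \citep{BDG} Let $\Phi$ be convex and increasing, with $\Phi(0)=0$ and $\Phi(2x)\le C\Phi(x)$. For a martingale started at zero, the expectations of $\Phi$ at the maximal function and at the square function agree up to a factor depending only on $C$.
\item \citep{Bor} Let $\Psi$ be the standard normal distribution function. If a Borel subset of a Euclidean space has standard Gaussian measure at least $\Psi(x)$, its closed $t$-neighborhood has measure at least $\Psi(x+t)$.
\end{enumerate}

The next lemma adapts the decomposition of \citet{Dav}.

\begin{lemma}\label{l:max}
Let $V_1,\dots,V_K$ be the terminal values of finite real martingales started at zero, in a common filtration. Let $\mathcal S$ be the largest of their square functions. For $y,z>0$,
\[
\Pr\Big(\max_i|V_i|>2y(z+1)\Big)\le2\E\mathcal S/y+2Ke^{-z}.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which some running square function exceeds $y$. For a martingale with differences $x_t$, put $g_t=x_t1\{t<\tau\}$, so that $\sum g_t^2\le y^2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process
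\[
\exp\Big\{\lambda\sum(g_t-\E_{t-1}g_t)-\lambda^2\sum g_t^2\Big\}
\]
is a supermartingale for $\lambda=\pm1/(2y)$. Hence $|\sum(g_t-\E_{t-1}g_t)|\le2y(z+1/4)$ except with probability $2e^{-z}$. Also $\E_{t-1}g_t=-\E_{t-1}(x_t1\{t=\tau\})$. The maximum of $\sum|\E_{t-1}g_t|$ over the $K$ martingales therefore has mean at most $\E\mathcal S$. Apply Markov's inequality at level $y$ to this maximum and to $\mathcal S$, noting that $g_t=x_t$ for all $t$ when $\mathcal S\le y$.
\end{proof}

Put $S_{k,t}=\sum_{u=1}^tY_{k,u}$, $\bar S_t=\sum_{k\le m}S_{k,t}$ and $Q_k=\sum_{l\le a}\{(S_{k,lb}-S_{k,(l-1)b})^{\otimes2}-b\Sigma_b\}$. Expanding the definition of RBM gives
\begin{equation}\label{id}
\hat\Sigma_{R,b}=\frac{ma}{ma-1}\Big\{\Sigma_b+\frac1{mab}\sum_{k\le m}Q_k-\frac{\bar S_n\odot\bar S_{ab}-(ab/n)\bar S_n^{\otimes2}}{maM}\Big\}.
\end{equation}
The same identity holds for $\tilde\Sigma_{R,b}$, with $\Sigma$, $\tilde Q_k$ and $\bar W_t=\sum_{k\le m}W_k(t)$ in place of $\Sigma_b$, $Q_k$ and $\bar S_t$. Almost surely, for all $m$ and $n$,
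\begin{equation}\label{wbar}
\max_{t\le n}|\bar W_t|^2\le DM\log\log(16M).
\end{equation}
Indeed, Doob's inequality in $m$ and then in $t$ bounds the $L^u$ norm of the maximum of $|\bar W_t|$ over $m\le\bar m$, $t\le N$ by $C\sqrt{u\bar mN}$. Take $u=4\log\log(16\bar mN)$, and use Markov's inequality and the Borel--Cantelli lemma over powers of two $\bar m,N$.

\subsection{Strong invariance principle for RBM}\label{s:sip}

Fix $\rho\in(2,q)$ and $\theta>0$ with $3\theta+2/\rho<\min\{1,2/q+\varepsilon\}$. When treating one chain we drop $k$, and write $\E_t=\E(\cdot\mid X_u,u\le t)$ and $P_t=\E_t-\E_{t-1}$.

\begin{lemma}\label{l:dep}
We have $|\Sigma_b-\Sigma|\le C/b$, and
\[
Z_t^*=\sum_{u>t}|\E_tY_u|\in L^\rho,\qquad \Theta_t=\sum_{u,v>t}|\E_tY_uY_v^T-\E Y_uY_v^T|\in L^{\rho/2}.
\]
\end{lemma}

\begin{proof}
Put $\delta_i=\alpha(i)^{1/\rho-1/q_*}$. As $\rho<q$, we have $\delta_i=O(i^{-1-\iota})$ for some $\iota>0$. By (R1), $\|\E_0Y_u\|_\rho\le C\delta_u$, which settles $Z_t^*$.

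For $0<u\le v$, (R1) bounds the $L^{\rho/2}$ norm of the $(u,v)$ term of $\Theta_0$ by $C\delta_u^2$. For $v>u$ and $1/\rho'=2/\rho-1/q_*$, H\"older's inequality and (R1) give
\[
\|Y_u\E_uY_v^T\|_{\rho/2}\le\|Y_u\|_{q_*}\|\E_uY_v\|_{\rho'}\le C\delta_{v-u}^2.
\]
Up to a constant, this bounds the same term and also $|\E Y_uY_v^T|$. Both remaining claims follow from $\sum_ii\delta_i^2<\infty$.
\end{proof}

Following \citet{Gor}, put $Z_t=\sum_{u>t}\E_tY_u$ and
\[
d_t=\sum_{u\ge t}P_tY_u=Y_t+Z_t-Z_{t-1},\qquad U_t=\sum_{u=1}^td_u=S_t+Z_t-Z_0 .
\]
The $d_t$ are stationary martingale differences in $L^\rho$, with covariance $\Sigma$. Apply (R2) with $g=6$ and $\xi=qq_*/(q_*-q)$. The last exponent there exceeds $q$, and $s_L^2\le CL$. Together with a union bound for the $Z_t$, this gives
\begin{equation}\label{fn}
\Pr\Big(\max_{t\le L}(|S_t|+|U_t|)>x\Big)\le C(L^3x^{-6}+Lx^{-\rho}),\qquad x>0.
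\end{equation}

Cut time into \emph{blocks} $(t_{i-1},t_i]$, with $t_0=0$ and lengths $\ell_i=\lceil(1+t_{i-1})^{\theta/2}\rceil^2\asymp t_i^\theta$. The blocks do not depend on the design. Let $\Delta_i=U_{t_i}-U_{t_{i-1}}$. We couple each block conditionally on the past, an idea used by \citet{BP} and \citet{MR}.

\begin{lemma}\label{l:couple}
There are $\kappa_0\in(0,1]$ and, on an enlarged space, a Brownian motion $W$ with covariance $\Sigma$ such that the following hold. The variables $\Delta_i$ and $\tilde\Delta_i=W(t_i)-W(t_{i-1})$ are martingale differences in a common filtration, and $e_i=\Delta_i-\tilde\Delta_i$ satisfies $\E|e_i|^2\le C\ell_i^{1-\kappa_0}$.
\end{lemma}

\begin{proof}
Let $\ell=g^2$ with $g$ an integer, and let $\tau=\min\{\rho,3\}$. Write $U_\ell/\sqrt\ell=\sum_{j\le g}x_j$, where $x_j=(U_{jg}-U_{(j-1)g})/g$. By (R3), $\E|x_j|^\tau\le Cg^{-\tau/2}$. Since $\|U_g^{\otimes2}-S_g^{\otimes2}\|_1\le C\sqrt g$, Lemma~\ref{l:dep} gives $\E|\E_{(j-1)g}x_j^{\otimes2}-\Sigma/g|\le Cg^{-3/2}$.

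Let $f$ have second and third derivatives bounded by $L$. Replace $x_g,\dots,x_1$ in turn by independent $N(0,\Sigma/g)$ vectors, and expand $f$ to second order. The linear terms have conditional mean zero. So $\E_0f(U_\ell/\sqrt\ell)$ differs from the $N(0,\Sigma)$ mean of $f$ by at most $LR$, where
\[
R=C\,\E_0\sum_{j\le g}\big(|\E_{(j-1)g}x_j^{\otimes2}-\Sigma/g|+|x_j|^\tau+g^{-\tau/2}\big),\qquad \E R\le Cg^{1-\tau/2}.
\]
Gaussian smoothing of a $1$-Lipschitz function at scale $z\le1$ changes it by at most $Cz$ and gives $L\le Cz^{-2}$. The $1$-Wasserstein distance between the conditional law of $U_\ell/\sqrt\ell$ and $N(0,\Sigma)$ is therefore at most $C(z+Rz^{-2})$. For $z^3=g^{1-\tau/2}$, its mean is at most $Cz$.

Optimal couplings can be chosen measurably in the marginals \citep[Corollary 5.22]{Vil}. Using a fresh uniform variable for each block, construct $\tilde\Delta_i$ so that, given $\{X_u:u\le t_{i-1}\}$, it is $N(0,\ell_i\Sigma)$ and optimally coupled to $\Delta_i$. In the filtration generated by $\{X_u:u\le t_i\}$ and the first $i$ uniforms, both sequences are martingale differences, and $\tilde\Delta_i$ is independent of the past. Independent Brownian bridges complete the $\tilde\Delta_i$ to $W$.

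Finally, $e_i/\sqrt{\ell_i}$ is bounded in $L^\rho$ by (R3), and its $L^1$ norm is at most $C$ times a negative power of $\ell_i$. Interpolation gives the $L^2$ bound.
\end{proof}

Apply Lemma~\ref{l:couple} independently to every chain, and put $\kappa=\theta\kappa_0/8$. Fix powers of two $\bar m,N,B$ with $B\le N$. Let $\bar M=\bar mN$, and let $\ell\le CN^\theta$ be the largest length of a block meeting $[1,N]$.

A \emph{window} is a chain $k\le\bar m$ together with an interval $[(i-1)B,(i+1)B]\cap[0,N]$, where $1\le i\le N/B$. For $x\in\{d,\Delta,\tilde\Delta,e\}$, let $\zeta(x)$ be the oscillation of the partial sums of $x$ plus its square function, both taken over the time steps or blocks inside a window. Let $\zeta(Y)$ be the oscillation of $S_t$ in the window, and put
\[
\omega=\ell\max_{t\text{ in the window}}\Big\{|d_t|+|Z_t|+\Big(\sum_{u=1}^t|P_uZ_t|^2\Big)^{1/2}\Big\}.
\]
For a family $\zeta$ indexed by windows, define the norm $\|\zeta\|_*=\{\E(\sum\zeta^4)^{1/2}\}^{1/2}$. By Cauchy--Schwarz,
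\begin{equation}\label{cs}
\E\Big(\sum\zeta^2\zeta'^2\Big)^{1/2}\le\|\zeta\|_*\|\zeta'\|_*.
\end{equation}

\begin{lemma}\label{l:win}
For $x\in\{Y,d,\Delta,\tilde\Delta\}$, we have $\|\zeta(x)\|_*\le C\{(\bar MB)^{1/4}+\bar M^{1/\rho}\}$. Moreover,
\[
\|\zeta(e)\|_*\le C\{N^{-\kappa}(\bar MB)^{1/4}+\bar M^{1/\rho}\},\qquad\|\omega\|_*\le CN^\theta\bar M^{1/\rho}.
\]
\end{lemma}

\begin{proof}
The expression in braces in $\omega$ is bounded in $L^\rho$ by (R3). The bound for $\omega$ follows from $(\sum\omega^4)^{1/2}\le(\sum\omega^\rho)^{2/\rho}$ and Jensen's inequality.

Let $\Phi(z)=z^4$ for $z\le1$ and $\Phi(z)=2z^2-1$ for $z>1$. This function is admissible in (R3), and $(\sum z_i^4)^{1/2}\le\{\sum\Phi(z_i)\}^{1/2}+\sum\Phi(z_i)$. Thus $\sum\E\Phi(\zeta/y)\le C$ implies $\|\zeta\|_*\le Cy$. By (R3) it suffices to check this for the oscillations. For these,
\[
\sum\E\Phi(\mathrm{osc}/y)=4\int_0^\infty\min(z^3y^{-4},zy^{-2})\sum\Pr(\mathrm{osc}>z)\,dz .
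\]
The bound \eqref{fn} also holds for $W$. For all five sequences it gives
\[
\sum\Pr(\mathrm{osc}>z)\le C\bar M\{\min(B^{-1},B^2z^{-6})+z^{-\rho}\}.
\]
As $2<\rho<4$, the integral is at most $C\bar M(By^{-4}+y^{-\rho})$, which proves the first claim.

For $e$, Doob's inequality gives $\sum\E\,\mathrm{osc}^2\le C\bar m\sum_{t_i\le N}\ell_i^{1-\kappa_0}\le C\bar MN^{-8\kappa}$. We may therefore replace $B^{-1}$ in the tail bound by $N^{-8\kappa}z^{-2}$. The integral is then at most $C\bar M(N^{-4\kappa}By^{-4}+y^{-\rho})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sip}]
Consider all $m\le\bar m$, $B/2<b\le B$ and $a\le N/b$. For sequences $x,y$ indexed by blocks, let $\B(x,y)=\sum x_{i'}\odot y_i$. The sum is over $i'<i$ such that both blocks lie inside the same one of the $a$ batches. We pass from $Q$ to $\B(\Delta,\Delta)$, then to $\B(\tilde\Delta,\tilde\Delta)$, and then to $\tilde Q$. Each error will be a martingale. A related decomposition for Markov chains is due to \citet{AC}.

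\emph{Step 1.} For $t$ in the batch $(t_-,t_+]$, put $V_t=S_{t-1}-S_{t_-}$. Split the products $Y_uY_v^T$ in $Q$ according to how many of $u,v$ precede $t$. Since $P_t(S_{t_+}-S_{t-1})=d_t-P_tZ_{t_+}$,
\[
P_tQ=V_t\odot(d_t-P_tZ_{t_+})+r_t .
\]
Here $r_t$ collects the products with $u,v\ge t$, so that
\[
|r_t|\le\Gamma_t:=|Y_t|^2+2|Y_t|Z_t^*+\Theta_t+\Theta_{t-1}+C\in L^{\rho/2}.
\]
Also $|\E_0Q|\le\Gamma_1$ and $\E Q=0$.

If the block of $t$ lies inside its batch, let $\hat V_t$ be the sum of $\Delta_i$ over the earlier blocks inside that batch. Otherwise let $\hat V_t=0$. Then
\begin{equation}\label{dec}
Q-\B(\Delta,\Delta)=\E_0Q+\sum_{t=1}^{ab}\big\{r_t-V_t\odot P_tZ_{t_+}+(V_t-\hat V_t)\odot d_t\big\}.
\end{equation}
Summed over $k\le m$, this is a sum of martingale differences in the filtration that reveals the chains one after another.

Each batch lies in a window, and a window contains at most four batches. Within a batch, $|V_t|\le\zeta(Y)$ and $\sum_t|P_tZ_{t_+}|^2\le\omega^2$. If the block of $t$ lies inside the batch, then $V_t-\hat V_t$ consists of $Z_{t_-}-Z_{t-1}$ and at most $2\ell$ terms $d_u$. In that case $|V_t-\hat V_t|\le4\omega$. There are at most $2\ell$ other times in the batch, and over these $\sum|d_t|^2\le2\omega^2$. Hence, for all $m,a,b$ at once, the square function is at most
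\[
C\Big(\sum_{k\le\bar m}\sum_{t\le N}\Gamma_{k,t}^2\Big)^{1/2}+C\Big(\sum\{\zeta(Y)+\zeta(d)\}^2\omega^2\Big)^{1/2}.
\]
The first term is at most $C(\sum\Gamma_{k,t}^{\rho/2})^{2/\rho}$, so its mean is at most $C\bar M^{2/\rho}$. For the second, use \eqref{cs}, Lemma~\ref{l:win} and
\[
(\bar MB)^{1/4}N^\theta\bar M^{1/\rho}\le N^{-\theta}\sqrt{\bar MB}+N^{3\theta}\bar M^{2/\rho}.
\]
The mean of the largest square function is thus at most $C\mathcal R$, where
\[
\mathcal R=N^{-\kappa}\sqrt{\bar MB}+N^{3\theta}\bar M^{2/\rho}.
\]
The same argument applies to $\tilde Q-\B(\tilde\Delta,\tilde\Delta)$ in the Brownian filtration.

\emph{Step 2.} We have $\B(\Delta,\Delta)-\B(\tilde\Delta,\tilde\Delta)=\B(e,\Delta)+\B(\tilde\Delta,e)$, a martingale in the filtration of Lemma~\ref{l:couple}. After summing over chains, its square function is at most
\[
C\Big(\sum\zeta(e)^2\{\zeta(\Delta)+\zeta(\tilde\Delta)\}^2\Big)^{1/2}.
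\]
By \eqref{cs} and Lemma~\ref{l:win}, this too has mean at most $C\mathcal R$.

\emph{Step 3.} Let $j=\log_2(2\bar M)$. Each of the three families above has at most $p^2\bar M^2$ scalar members. Apply Lemma~\ref{l:max} with $y=j^4\mathcal R$ and $z=Cj$. The exceptional probability is $O(j^{-4})$, and at most $j^2$ triples $(\bar m,N,B)$ share a value of $j$. By the Borel--Cantelli lemma, every design satisfies
\begin{equation}\label{qb}
\Big|\sum_{k\le m}(Q_k-\tilde Q_k)\Big|\le D(\log M)^5\big(n^{-\kappa}\sqrt{Mb}+n^{3\theta}M^{2/\rho}\big).
\end{equation}

Next, use Doob's inequality for $\sum e_i$, and bound the $Z_t$ and the terms of an incomplete block by their maxima. This gives
\[
\E\max_{t\le N}|S_t-W(t)|^2\le C(N^{1-8\kappa}+N^{2\theta+2/\rho})\le CN^{1-2\kappa}.
\]
For fixed $t$, $\bar S_t-\bar W_t$ is a martingale in $m$. The same use of Lemma~\ref{l:max} yields
\begin{equation}\label{sb}
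\max_{t\le n}|\bar S_t-\bar W_t|\le D(\log M)^5n^{-\kappa}\sqrt M .
\end{equation}
Subtract the two versions of \eqref{id}. The theorem follows from \eqref{wbar}, \eqref{qb} and \eqref{sb}, together with $ab\ge n/2$ and $|\Sigma_b-\Sigma|/(ma-1)\le C/M$.
\end{proof}

\subsection{Strong consistency of RBM}\label{s:cons}

Here and in Appendix~\ref{s:rate} we multiply the output by $\Sigma^{-1/2}$, so that $\Sigma=I$. For a finite sequence $w=(w_k)$ of symmetric square-integrable kernels on $(0,\infty)^2$, define the matrix of double Wiener--It\^o integrals
\[
\I(w)=2^{-1/2}\sum_k\iint w_k(s,t)\,dW_k(s)\,dW_k(t)^T .
\]
Let $\langle w,w'\rangle=\sum_k\iint w_kw_k'$, with norm $\|w\|_\HS$. Let $\|w\|_\op$ be the largest operator norm of the $w_k$. Write $w^{m,T}$ for the restriction to $k\le m$ and $s,t\le T$; a single kernel is treated as a constant sequence. With $g_b(s,t)=1\{\lceil s/b\rceil=\lceil t/b\rceil\}$, we have $\sum_{k\le m}\tilde Q_k=\sqrt2\,\I(g_b^{m,ab})$ and $\|g_b\|_\op=b$.

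Let $z_i$ be symmetric matrices. By the spectral theorem, $V=\sum_i\langle z_i,\I(w^{(i)})\rangle$ has the form $\sum_l\gamma_l(\xi_l^2-1)$ with independent standard normal $\xi_l$. Here $\max_l|\gamma_l|\le\gamma:=\sum_i|z_i|\|w^{(i)}\|_\op$. Expanding the logarithm of the chi-square generating function gives, for $\gamma\le1/4$,
\begin{equation}\label{cgf}
\log\E e^V=\tfrac12\{1+O(\gamma)\}\Var V,\qquad\Var V=\sum_{i,i'}\langle z_i,z_{i'}\rangle\langle w^{(i)},w^{(i')}\rangle .
\end{equation}
This gives the usual Bernstein moment bound for $\I(w)$. The process $\sup_T|\I(w^{m,T})|$ is a submartingale in $m$, and $\I(w^{m,T})$ is a martingale in $T$. Two uses of Doob's inequality therefore give
\begin{equation}\label{mom}
\Big\|\sup_{m,T}|\I(w^{m,T})|\Big\|_u\le C(\sqrt u\,\|w\|_\HS+u\|w\|_\op),\qquad u\ge2 .
\end{equation}

\begin{lemma}\label{l:osc}
Let $0<\eta\le1$, $x_0\ge1$, $B=N/x_0$ and $A=\bar mx_0$. Consider finitely many triples $(m,T,x)$ with $m\le\bar m$, $T\le N$ and
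\[
0\le m-m_0\le\eta^2\bar m,\qquad0\le T-T_0\le\eta^2N,\qquad0\le x-x_0\le\eta^2 .
\]
For $u\ge4$, the maximum over these triples satisfies
\[
\big\|\max|\I(g_{N/x}^{m,T})-\I(g_B^{m_0,T_0})|\big\|_u\le CB(\eta\sqrt{uA}+u).
\]
\end{lemma}

\begin{proof}
Let $x,x'\in[x_0,x_0+\eta^2]$ and $w=(g_{N/x}-g_{N/x'})^{\bar m,N}$. Both batch sizes lie in $[B/2,B]$, and corresponding batch boundaries in $[0,N]$ differ by at most $2B|x-x'|$. Cut the quadrant into squares of side $B$. Each $w_k$ is supported on three diagonals of squares, and has squared $L^2$ norm at most $CB^2|x-x'|$ on each square. Hence
\[
\|w\|_\op\le CB|x-x'|^{1/2},\qquad\|w\|_\HS\le CB\sqrt A\,|x-x'|^{1/2}.
\]
Apply \eqref{mom} to the $2^i$ increments in the $i$th dyadic partition of $[x_0,x_0+\eta^2]$. Since $\sum_i2^{i/u-i/2}\le C$, replacing $x$ by $x_0$ costs at most $CB\eta(\sqrt{uA}+u)$ in $L^u$.

To handle $m$ and $T$, let $m_1,T_1$ be their largest values and apply \eqref{mom} to $g_B^{m_1,T_1}-g_B^{m_0,T_0}$. Its two norms are at most $C\eta B\sqrt A$ and $2B$.
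\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cons}]
Use Lemma~\ref{l:osc} with $\eta=1$, $m_0=T_0=0$ and $u=4+2\log\{A\log_2(2N)\}$. The numbers $e^{-u}$ are summable over powers of two $\bar m,N$ and positive integers $x_0$. By Markov's inequality and the Borel--Cantelli lemma, every design satisfies
\[
\frac{|\I(g_b^{m,ab})|}{mab}\le D(\sqrt{z}+z),\qquad z=\frac{\log(ma)+\log\log(16n)}{ma}.
\]
With \eqref{id} and \eqref{wbar}, this gives $\tilde\Sigma_{R,b}\to I$ along every sequence in the statement. Take $\varepsilon<1-2/q$ in Theorem~\ref{t:sip}. Its error tends to zero, because $(\log M)^{10}\le Cn^\kappa m^{1/4}$. Since $\Sigma_b\to I$, we get $\hat\Sigma_{R,b}\to I$. The designs $(m,n,b')$ satisfy the same conditions, so the lugsail estimator converges as well.
\end{proof}

\subsection{Exact rate of RBM}\label{s:rate}

We omit the subscript $n$ from $m,a,b,a',b'$ when it is clear. Define
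\[
G_n=\frac{\sqrt{ma}}{1-c}\Big(\frac{g_b^{m,ab}}{mab}-c\,\frac{g_{b'}^{m,a'b'}}{ma'b'}\Big).
\]
Assumption~\ref{a2} gives $\log M=O(\log n)$ and $\sqrt{ma}\le M^{(1-\nu)/2}$. Take $2\varepsilon<\nu-4/q+1$ in Theorem~\ref{t:sip}, so that its error is $o((ma)^{-1/2})$. Then \eqref{id}, \eqref{wbar} and the preceding proof give
\begin{equation}\label{red}
\Xi_n=\I(G_n)+o(\sqrt{\log\log n})\qquad\text{a.s.}
\end{equation}

We work on one \emph{epoch} $N/2<n\le N=2^j$ at a time. Put
\[
B=b_N,\quad\bar m=\max_{N/2<n\le N}m_n,\quad A=\bar mN/B,\quad K=K_N,\quad\Lambda=\log(jK).
\]
Since $K\le CN/B$, Assumption~\ref{a2} gives $\Lambda=o(A)$. We may use $\lambda_1=\log j$ in \eqref{phi}, as this changes $\phi_n$ by a factor $1+o(1)$. Then $\lambda_1+\lambda_2=\Lambda$ and $\phi_n\asymp\sqrt\Lambda$.

Fix a small $\eta>0$. Statements below hold for all large $j$. Constants $C$ and $O(\cdot)$ terms do not depend on $\eta$, while $C_\eta$ may.

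Partition the epoch into \emph{coarse cells} according to the intervals of the grid $\eta^2\mathbb Z$ that contain
\[
n/N,\qquad m_n/\bar m,\qquad b_n/B,\qquad a_nb_n/N,\qquad a_n'b_n'/N .
\]
Refine these into \emph{fine cells} by also using $N/b_n$ and $N/b_n'$. We need the following fact.
\begin{quote}
$(*)$ If one of $N/b_n$ and $N/b_n'$ is confined to a unit interval, the integer part of the other takes at most $C$ values.
\end{quote}
Indeed, the other batch size is then confined to an interval of length $O(1+B^2/N)$. If $B^2\le N$, this interval contains $O(1)$ integers. Otherwise, $N/\beta$ varies by $O(1)$ over its points $\beta\asymp B$. It follows that there are at most $C_\eta$ coarse cells and $C_\eta K$ fine cells.

Let $\bar g_b(s,t)=(1-|s-t|/b)_+$ and $g_b^\circ=g_b-\bar g_b$, and put
\[
\bar G_n=\frac{(\bar g_b-c\bar g_{b'})^{m,n}}{(1-c)\sqrt{mnb}},\qquad
G_n^\circ=\frac{(g^\circ_b-cg^\circ_{b'})^{m,n}}{(1-c)\sqrt{mnb}}.
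\]
Both $G_n$ and $\bar G_n$ have operator norm $O(A^{-1/2})$.

\begin{lemma}\label{l:cov}
Suppose $a_n\to\infty$. The following hold uniformly over $n,n'$ in an epoch.
\begin{enumerate}[(a)]
\item $\|G_n-\bar G_n-G_n^\circ\|_\HS=o(1)$ and $\langle\bar G_n,G_{n'}^\circ\rangle=o(1)$. Also $\|\bar G_n\|_\HS^2=v_1+o(1)$ and $\|G_n^\circ\|_\HS^2=v_{2,n}+o(1)$.
\item If $n,n'$ share a coarse cell, then $\|\bar G_n-\bar G_{n'}\|_\HS\le C\eta$.
\item Some coarse cell contains a set $\mathcal N$, with $K/C_\eta\le\#\mathcal N\le K$, whose distinct elements satisfy $|v_{2,n}-v_{2,n'}|\le\eta$ and $|\langle G_n^\circ,G_{n'}^\circ\rangle|\le C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take batch sizes $\beta'\le\beta$ of order $B$, and compute inner products on $(0,T]^2$ with $T\asymp N$. For each lag $u$, the function $s\mapsto g_\beta^\circ(s,s+u)$ is bounded, $\beta$-periodic and of mean zero. It vanishes when $|u|>\beta$. So any inner product of a kernel $g^\circ$ with a kernel $\bar g$ is $O(B^2)$. Direct integration gives
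\[
\langle\bar g_\beta,\bar g_{\beta'}\rangle=T\{\beta'-\beta'^2/(3\beta)\}+O(B^2).
\]
Next, $\langle g_\beta,g_{\beta'}\rangle$ is the sum of the squared lengths in the common refinement of the two partitions. A short batch has at most one point $l\beta$ in its interior. This point splits it in proportions $u_l$ and $1-u_l$, where $u_l$ is the fractional part of $l\beta/\beta'$. Thus
\[
\langle g_\beta,g_{\beta'}\rangle=T\beta'-2\beta'^2\sum_{l\le T/\beta}u_l(1-u_l)+O(B^2).
\]
Subtracting, and writing $L=\lfloor T/\beta\rfloor$, we find
\begin{equation}\label{res}
\langle g_\beta^\circ,g_{\beta'}^\circ\rangle=\frac{T\beta'^2}{3\beta}\chi+O(B^2),\qquad\chi=\frac1L\sum_{l\le L}\varpi(l\beta/\beta').
\end{equation}
These formulas prove (a), since $B=o(N)$ and an incomplete batch has squared norm $O(B^2)$.

Within a coarse cell, changing $(m,n)$ changes the unnormalized kernel by $O(\eta^2\bar mNB)$ in squared norm. Changing the batch sizes changes its values by $O(\eta^2)$, and the normalization varies by a factor $1+O(\eta^2)$. This proves (b).

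For (c), start from $K$ times with distinct values of $\lfloor N/b_n\rfloor$, and let $J=\lceil1/\eta\rceil$. We have
\[
\varpi(x)=\frac6{\pi^2}\sum_{i\ge1}\frac{\cos2\pi ix}{i^2},\qquad\Big|\sum_{l\le L}\cos2\pi lx\Big|\le\frac1{2\,\mathrm{dist}(x,\mathbb Z)} .
\]
Hence $|\chi|\le2/J$ in \eqref{res}, unless $\mathrm{dist}(i\beta/\beta',\mathbb Z)\le J/L$ for some $i\le J$. Join two of our times $n,n'$ if this exception occurs for $T=\min(n,n')$, one of $b_n,b_n'$, and one of $b_{n'},b_{n'}'$.

For a joined pair, the ratio of the two batch sizes lies within $C_\eta B/N$ of one of $C_\eta$ fixed rationals. Given $n$, either $N/b_{n'}$ or $N/b_{n'}'$ therefore lies in a union of $C_\eta$ unit intervals. By $(*)$, the graph has degree at most $C_\eta$. It thus has an independent set of size at least $K/C_\eta$. Split this set by coarse cell and by $\lfloor v_{2,n}/\eta\rfloor$, and keep the largest part.
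\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Assume first that $a_n\to\infty$.

\emph{Step 1: moderate deviations.} Let $\mathbf V=(V_i)$ consist of at most three matrices $\I(w^{(i)})$. Suppose the kernels have Gram matrix $I+O(\eta)$ and operator norms $O(A^{-1/2})$. As $\Lambda=o(A)$, \eqref{cgf} gives
\[
\log\E e^{\langle z,\mathbf V\rangle}=\{1+O(\eta)\}|z|^2/2,\qquad|z|\le4\sqrt\Lambda .
\]
Chernoff's bound on an $\eta$-net of the unit sphere yields
\begin{equation}\label{up}
\Pr(|\mathbf V|>t)\le C_\eta e^{-(1-C\eta)t^2/2},\qquad0\le t\le2\sqrt\Lambda .
\end{equation}
Now let $|z|\le2\sqrt\Lambda$, and tilt the law by $e^{\langle z,\mathbf V\rangle}$. Under the tilted law, the cumulant generating function of $\mathbf V-z$ is $O(\eta\Lambda)$ on the ball of radius $\sqrt{\eta\Lambda}$. For a large constant $C_1$, the event in the next display therefore has tilted probability at least $1/2$. Undoing the tilt gives
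\begin{equation}\label{loc}
\log\Pr\Big(\max_i|V_i-z_i|\le C_1\sqrt{\eta\Lambda}\Big)=-|z|^2/2+O(\sqrt\eta\,\Lambda).
\end{equation}

Fix a time $n_0$ in each coarse cell. For $n$ in that cell, put
\[
H=\I(\bar G_{n_0})/\sqrt{v_1},\qquad H_n=\I(G_n-\bar G_{n_0})/\sqrt{v_{2,n}},
\]
so that $\I(G_n)=\sqrt{v_1}H+\sqrt{v_{2,n}}H_n$. By Lemma~\ref{l:cov}, the bounds \eqref{up} and \eqref{loc} apply to $H$ and to $(H,H_n)$. They also apply to $(H,H_n,H_{n'})$ for distinct $n,n'\in\mathcal N$.

\emph{Step 2: upper bound.} In each fine cell, select a time that minimizes $\phi_n$. Take $C_2$ large. By \eqref{up} and the cell counts, outside an event of probability $C_\eta j^{-1-\eta}$,
\[
|H|^2\le2(1+C_2\eta)\log j,\qquad|H|^2+|H_n|^2\le2(1+C_2\eta)\Lambda
\]
for all coarse cells and all selected times. By \eqref{phi}, $|\I(G_n)|\le(1+C_2\eta)\phi_n$ at the selected times.

The coefficients of the two kernels in $G_n$ are $O(1/(B\sqrt A))$, and vary by a factor $1+O(\eta^2)$ within a cell. Apply Lemma~\ref{l:osc} and \eqref{mom} with $u=2\Lambda$. Outside an event of probability $C_\eta Ke^{-2\Lambda}\le C_\eta j^{-2}$, the matrix $\I(G_n)$ varies by at most $C\eta\sqrt\Lambda$ on every fine cell. The Borel--Cantelli lemma, followed by $\eta\downarrow0$, gives $\limsup|\I(G_n)|/\phi_n\le1$ almost surely.

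\emph{Step 3: approaching a given matrix in one epoch.} Fix a symmetric $z_0$ with $|z_0|\le1$. Let $(x,y)$ attain \eqref{phi} for one element of $\mathcal N$. For $n\in\mathcal N$, define
\[
E_n=\big\{|H-xz_0|\le C_1\sqrt{\eta\Lambda},\ |H_n-yz_0|\le C_1\sqrt{\eta\Lambda}\big\}.
\]
On $E_n$ we have $|\I(G_n)-\phi_nz_0|\le C\sqrt{\eta\Lambda}$. By \eqref{loc}, up to errors $O(\sqrt\eta\,\Lambda)$,
\[
\log\Pr(E_n)=-|z_0|^2(x^2+y^2)/2,\qquad\log\Pr(E_n\cap E_{n'})=-|z_0|^2(x^2+2y^2)/2\quad(n\ne n').
\]
The second moment inequality for $\sum_n1_{E_n}$ and the constraints in \eqref{phi} now give
\begin{equation}\label{second}
\frac1{\Pr(\bigcup E_n)}\le e^{C\sqrt\eta\Lambda}\Big(\frac{C_\eta e^\Lambda}{K}+e^{x^2/2}\Big)\le j\,e^{C\sqrt\eta\Lambda}.
\end{equation}

We remove the last exponential factor by isoperimetry. Each $\I(G_n)$ is a function of the standard Gaussian vector of unit increments $W_k(t)-W_k(t-1)$, $k\le\bar m$, $t\le N$. Let $\mathcal E$ be the set of such vectors for which both of the following hold:
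\begin{enumerate}[(i)]
\item $\min_{n\in\mathcal N}|\I(G_n)-\phi_nz_0|\le C\sqrt{\eta\Lambda}$;
\item for each $n\in\mathcal N$ and both batch sizes, the squared norms of the batch sums total at most $C\bar mN$.
\end{enumerate}
For large $C$, chi-square tails show that (ii) fails with probability at most $2Ke^{-A}$. As $\Lambda=o(A)$, \eqref{second} gives
\[
\Pr(\mathcal E)\ge j^{-1}e^{-C\sqrt\eta\Lambda}\ge\Psi\big(-\sqrt{2\log j}-C\eta^{1/4}\sqrt\Lambda\big).
\]
By (R4), a neighborhood of $\mathcal E$ of radius $t=C\eta^{1/4}\sqrt\Lambda$ has probability at least $\Psi(1-\sqrt{2\log j})\ge1/j$.

Moving a point of $\mathcal E$ by distance $t$ moves each vector of batch sums by at most $C\sqrt B\,t$. By (ii), it changes $\I(G_n)$ by at most $C(t+t^2/\sqrt A)\le Ct$. Therefore
\begin{equation}\label{hit}
\Pr\Big(\min_{n\in\mathcal N}|\I(G_n)-\phi_nz_0|\le C\eta^{1/4}\sqrt\Lambda\Big)\ge1/j .
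\end{equation}

\emph{Step 4: independent epochs.} Let $G_n^+$ be the restriction of $G_n$ to $s,t>\eta^2N$. Then $\|G_n-G_n^+\|_\HS\le C\eta$ and $\|G_n-G_n^+\|_\op\le CA^{-1/2}$. By \eqref{mom} with $u=2\Lambda$,
\[
\max_{n\in\mathcal N}|\I(G_n-G_n^+)|\le C\eta\sqrt\Lambda
\]
outside an event of probability $j^{-2}$. So \eqref{hit} holds for $G_n^+$, with a larger $C$ and probability at least $1/(2j)$.

These new events depend only on Brownian increments in $(\eta^2N,N]$. They are independent when $j$ runs through the multiples of a large integer. The two Borel--Cantelli lemmas give $\liminf|\I(G_n)/\phi_n-z_0|\le C\eta^{1/4}$ almost surely. Let $\eta\downarrow0$, and let $z_0$ range over a countable dense subset of the unit ball. With Step~2 and \eqref{red}, this identifies the limit points.

\emph{Step 5: bounded $a_n$.} Now $c=0$, so $\|G_n\|_\HS=1$ exactly. Also $K=O(1)$, so $\Lambda=\log j+O(1)$ and $\phi_n=\sqrt{2\Lambda}$ for large $j$. The bounds \eqref{up} and \eqref{loc} apply directly to $\mathbf V=\I(G_n)$. The first gives the bound at the selected times in Step~2. For Step~3, take $\mathcal N=\{N\}$ and $E_N=\{|\I(G_N)-\phi_Nz_0|\le C_1\sqrt{\eta\Lambda}\}$. Then \eqref{loc} gives the final bound in \eqref{second}. The remaining arguments did not use $a_n\to\infty$.

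Finally, return to general $\Sigma$, and let $\sigma_i$ be the $i$th column of $\Sigma^{1/2}$. Then
\[
\sqrt{ma}\,(\hat\Sigma^{ij}_{R,L}-\Sigma^{ij}_{L,n})=\langle\Xi_n,\sigma_i\odot\sigma_j\rangle/\sqrt2,\qquad|\sigma_i\odot\sigma_j|^2/2=\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2,
\]
which gives the entrywise limit. If $m_nn=O(b_n^3)$, then $\sqrt{ma}\,|\Sigma_{L,n}-\Sigma|=O(1)=o(\phi_n)$ by Lemma~\ref{l:dep}.
\end{proof}

\subsection{Sharpness and nonstationary starts}\label{s:last}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
(a) Choose $\tau$ with $q<\tau<4/(1+\nu)$. Let the $Y_{k,t}$ be real, symmetric and i.i.d., with $\Pr(|Y_{k,t}|>x)=x^{-\tau}$ for $x\ge1$. Assumption~\ref{a1} holds with any $q_*\in(q,\tau)$. The off-diagonal products in $\sum_kQ_k$ have total variance at most $2mab^2\Sigma^2$. So \eqref{id} gives
\[
\hat\Sigma_{R,b}-\Sigma=\frac1{(ma-1)b}\sum_{k\le m}\sum_{t\le ab}(Y_{k,t}^2-\Sigma)+O_P\big((ma)^{-1/2}\big).
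\]
The double sum divided by $(mab)^{2/\tau}$ converges in law to a nondegenerate stable distribution of index $\tau/2$, which has no atoms. Hence $|\Xi_n|$ is of order at least $M^{2/\tau-(1+\nu)/2}$ in probability. This exponent is positive, while $\phi_n=O(\sqrt{\log n})$.

(b) By Theorem~\ref{t:sip} it suffices to treat one coordinate of the Gaussian estimator, scaled to unit variance. Let $n_j=J^j$ for a large integer $J$, and let $m=m_{n_j}$, so that $m\le C\log j$ for large $j$ with $C$ independent of $J$. Condition on all the Brownian motions up to time $n_{j-1}$. Then
\[
(m-1)\tilde\Sigma_{R,n_j}=|w+(1-1/J)^{1/2}\xi|^2,
\]
where $w$ is fixed and $\xi$ is standard normal in $\mathbb R^{m-1}$. By symmetry of $\xi$, the conditional probability that $\tilde\Sigma_{R,n_j}\ge1+1/J$ is at least
\[
\tfrac12\Pr\big\{|\xi|^2\ge(m-1)(J+1)/(J-1)\big\}.
\]
By Cram\'er's theorem, this is at least $c_Je^{-\epsilon_Jm}$, where $c_J>0$ and $\epsilon_J\to0$ as $J\to\infty$. Choose $J$ with $C\epsilon_J\le1$. The conditional probabilities then have infinite sum. By the conditional Borel--Cantelli lemma, the event occurs infinitely often.
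\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:start}]
(a) A Harris ergodic chain converges to $F$ in total variation. It can therefore be coupled with a stationary copy so that the two agree after a finite random time \citep{Gol}. By \eqref{wbar} and \eqref{sb}, $|S_{k,t}|\le Dt^{3/4}$ for the finitely many chains in use. Changing finitely many observations thus changes $Q_k$ by at most $Db^{3/4}$, and $\bar S_t$ by at most $D$. By \eqref{id}, the estimator changes by at most $Dn^{-1/4}a^{-1/2}$. The bound in Theorem~\ref{t:sip} absorbs this, since $\kappa\le1/4$. Theorems~\ref{t:cons} and~\ref{t:rate} follow as before.

(b) Extend each chain to negative times by the stationary conditional law given $X_{k,0}$. Its law then has a bounded density with respect to the stationary law, and this density depends only on $X_{k,0}$. The operators $\E_t$ for $t\ge0$ are unchanged. Expectations of nonnegative functions of one chain grow by at most a constant factor.

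The only martingale differences in Appendix~\ref{s:sip} that may lose their zero means are $\E_0Q_k$ and $S_{k,t}-W_k(t)$. Their means are bounded, because $|\E_0Q|\le\Theta_0$ and $|\E_0S_t|\le Z_0^*$. Centering them adds $Cm$ to the right sides of \eqref{qb} and \eqref{sb}. In \eqref{id} this adds at most $D\{1/n+(\log M)^5/(a\sqrt M)\}$, and the second term is absorbed by the original bound. The term $D/n$ tends to zero in Theorem~\ref{t:cons}. In Theorem~\ref{t:rate} it adds $O(\sqrt{ma}/n)=O(1)$ to $\Xi_n$ when $m_n=O(nb_n)$.
\end{proof}

\end{document}
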